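# Domain decomposition and model reduction at the optimal rate for nonlinear parabolic optimization problems with localized variables

Claude

*Autonomous unpublished manuscript*

**Abstract** We construct reduced order models with a priori error bounds for optimization problems governed by quasilinear parabolic systems in $d$ space dimensions. The optimization variables (controls, coefficients or shapes) act within distance $\delta$ of finitely many points, but the equation may be nonlinear everywhere. Flux and reaction are globally Lipschitz in the state and its gradient and merely measurable in space and time, and the flux is strongly monotone in the gradient. We keep the equation on a neighborhood of radius $16\delta$ and replace the rest by a nonlinear discrete time system with $n=O(\log(1/\delta)\log^d(1/(\delta\varepsilon)))$ states. For uniformly bounded data the state error is at most $\varepsilon$ for all designs at once. This holds on finite time intervals, and for all times if the equation is exponentially contractive. Bounds for optimal values and minimizers follow. For fixed $\delta$ the rate is $\exp(-cn^{1/d})$. We show that the exponent $1/d$ is optimal for distributed control of every semilinear heat equation with a $C^1$ Lipschitz nonlinearity on a $C^2$ domain with Dirichlet conditions, if the reduced state depends continuously on the control. We also give an example in which linear subspaces converge at best algebraically. The results concern the number of states, not the cost of constructing the model.

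**Keywords** Optimal control · Shape optimization · Domain decomposition · Nonlinear model reduction · Metric entropy

## 1 Introduction

In many PDE constrained optimization problems the optimizer can change only a small part of the system, such as a piece of the boundary, an inclusion or an actuator. The remaining subdomain $\Omega_1$ is the same for all designs, yet its state must be recomputed for each of them. One would like to replace it, once and for all, by a small dynamical system, and to know in advance how small that system can be.

For linear advection diffusion equations, Antil, Heinkenschloss, Hoppe and Sorensen [2] reduce $\Omega_1$ by balanced truncation. They bound the error in the optimal design by the sum of the neglected Hankel singular values. The Stokes system is treated in [1], and nonlinearities confined to the retained subdomain in [25]. The paper [2] closes with the case in which the PDE is nonlinear in $\Omega_1$ as well. It notes that proper orthogonal decomposition (POD) or nonlinear balancing [18] could be used there, but that no error estimate for the optimization problem results, because a priori bounds for these techniques are lacking. We prove such an estimate for a different technique, and we determine the optimal rate.

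The bounds for nonlinear systems that we are aware of are of another kind. The POD estimates in [16] involve the singular values of the chosen snapshots. Incremental balancing [5] bounds the error by generalized singular values, with no rate for their decay. The papers [11,19,24] combine domain decomposition with model reduction for nonlinear PDEs, with a posteriori or conditional estimates. The widths of reachable sets of bilinear systems are estimated in [27], again without a rate. Exponentially accurate approximate inertial manifolds [8] describe the attractor of one fixed equation. For linear elliptic equations, local solutions are approximated by $n$-dimensional spaces at the rate $\exp(-cn^{1/(d-1)})$ [3,14], and optimal local spaces for linear parabolic equations are constructed in [22]. These arguments rest on superposition. Even holomorphic maps need not preserve exponential decay of linear widths [20].

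We consider state equations of the form

$$
\partial_t y-\nabla\cdot a_\theta(x,t,y,\nabla y)+b_\theta(x,t,y,\nabla y)=0\quad\text{in }\Omega(\theta)\times(0,T),\qquad y(0)=y_{0,\theta},\tag{1}
$$

with $y(x,t)\in\mathbb R^m$ and $\theta$ in an arbitrary set $\Theta$. Let $|x|_X$ be the distance from $x$ to a finite set $X$. The domain and the data depend on $\theta$ only in $\omega=\{|x|_X<\delta\}$. Controls are included in $a_\theta$ and $b_\theta$. Inside $\Omega(\theta)$ we define

$$
\Omega_1=\{|x|_X>16\delta\},\qquad \Omega_2(\theta)=\{|x|_X<16\delta\},\qquad \Sigma=\{4\delta<|x|_X<16\delta\}.
$$

The reduced model has a time step $\tau$ and times $t_k=k\tau$. Its unknowns are a function $v$ on $\Omega_2(\theta)$ and vectors $Z_k\in\mathbb R^n$. It starts from $v(0)=y_{0,\theta}$ and $Z_0=0$, and reads

$$
v\text{ solves (1) on }\Omega_2(\theta)\times(t_k,t_{k+1}),\text{ with }v=0\text{ on }\{|x|_X=16\delta\},\tag{2a}
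$$

$$
Z_{k+1}=F_k(Z_k)+G_kv,\tag{2b}
$$

$$
v(t_{k+1})=R_{k+1}(Z_{k+1})\text{ on }\Sigma,\qquad v(t_{k+1})=v(t_{k+1}^-)\text{ elsewhere}.\tag{2c}
$$

For $t_k\le t<t_{k+1}$ the approximate state is

$$
\widehat y_\theta(t)=v(t)\text{ on }\{|x|_X<8\delta\},\qquad \widehat y_\theta(t)=H(t,Z_k)\text{ on }\{|x|_X>8\delta\}.\tag{2d}
$$

The maps $F_k$, $R_k$ and $H(t,\cdot)$ are Lipschitz. The map $G_k$ is linear and bounded on $L^2(\{2\delta<|x|_X<8\delta\}\times(t_k,t_{k+1}))$. None of them depends on $\theta$.

Under the Lipschitz, ellipticity, boundedness and time horizon assumptions (A1)–(A4) below, Theorem 1 gives a model (2) with error at most $\varepsilon$ for all $\theta\in\Theta$ and with

$$
n\le C\,\log\frac1\delta\,\Big(\log\frac1{\delta\varepsilon}\Big)^d .\tag{3}
$$

Thus the size of $\Omega_1$ relative to the design region enters only through logarithms, and the number of optimization variables does not enter at all. No differentiability of $a_\theta$ or $b_\theta$ is required.

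The proof builds on three known ideas. We bound the entropy of local solutions by the method of short trajectories [21]. This step is a rescaled, local version of the estimates for attractors in unbounded domains in [13,26]. We encode local solutions by random linear functionals, as in the embedding theorems of [15]; see [7] for the general relation between entropy and encoders. Finally, we use that artificial boundaries have little influence over short times, as in the overlapping schemes of [6,17].

The main difficulty is to turn the encoder into a stable dynamical system. To reach the exponent $d$ in (3), each coordinate must carry about $\log(1/\varepsilon)$ bits. The decoder may then amplify errors by a power of $1/\varepsilon$, and it is applied at every step. We make the decoder accurate on *all* bounded local solutions over a short time window, whatever their initial values. A decoding error then only changes the initial value of the next window, and is never amplified by a later decoding. Dyadic rings with their own time steps give the logarithmic dependence on $\delta$.

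Section 2 contains the assumptions and a weighted energy estimate. Section 3 treats a single ring and a single time. Section 4 constructs and analyzes (2). Section 5 proves the two lower bounds.

We write $\|\cdot\|_U$ for the norm of $L^2(U)$ and omit $U$ when it is clear. Functions may be vector valued, and null sets are ignored.

## 2 Local solutions of the state equation

One element of $\Theta$ serves as reference design, and we denote its data by $\Omega,V,a,b,y_0$. The set $\Omega\subset\mathbb R^d$ is a bounded Lipschitz domain and $X\subset\overline\Omega$. Lengths are scaled so that $\sup_\Omega|x|_X=1$, and $0<\delta\le1/32$.

For each $\theta$, the set $\Omega(\theta)$ is open. The space $V(\theta)$ is a closed subspace of $H^1(\Omega(\theta))$ that contains $H_0^1(\Omega(\theta))$ and is invariant under multiplication by scalar Lipschitz functions. This covers Dirichlet, Neumann and mixed conditions. Equation (1) means $y'+\mathcal A_\theta(t)y=0$ in $V(\theta)'$, where

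$$
\langle\mathcal A_\theta(t)u,\zeta\rangle=\int a_\theta(x,t,u,\nabla u):\nabla\zeta+b_\theta(x,t,u,\nabla u)\cdot\zeta\,dx .
$$

We assume the following for all $\theta\in\Theta$.

**(A1)** The functions $a_\theta,b_\theta$ are measurable in $(x,t)$. With $(x,t)$ suppressed and with constants $\nu,\Lambda>0$,

$$
|a_\theta(u,Q)-a_\theta(u',Q')|+|b_\theta(u,Q)-b_\theta(u',Q')|\le\Lambda(|u-u'|+|Q-Q'|),
$$

$$
(a_\theta(u,Q)-a_\theta(u,Q')):(Q-Q')\ge\nu|Q-Q'|^2 .
$$

**(A2)** Outside $\omega$, the data $\Omega(\theta),a_\theta,b_\theta,y_{0,\theta}$ agree with $\Omega,a,b,y_0$. The functions that vanish on $\{|x|_X<2\delta\}$ are the same in $V(\theta)$ and in $V$.

**(A3)** For every time interval $I$ of length at most one,
$$\int_I\|a_\theta(\cdot,t,0,0)\|^2+\|b_\theta(\cdot,t,0,0)\|^2\,dt\le M^2,$$
and the solution of (1) satisfies $\|y_\theta(t)\|\le M$ for all $t$.

**(A4)** Either $T<\infty$, or $T=\infty$ and $\langle\mathcal A_\theta(t)u-\mathcal A_\theta(t)u',u-u'\rangle\ge\alpha\|u-u'\|^2$ for some $\alpha>0$ and all $u,u'\in V(\theta)$.

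These assumptions admit the two model problems of [2], with bounded advection and a bounded set of controls or shapes, and with arbitrary Lipschitz reactions added. They also admit the Allen–Cahn and viscous Burgers equations when the solutions are known to be uniformly bounded, since the nonlinearity can then be truncated.

In Sects. 2–4 and the Appendix, $C$ denotes constants that depend only on $d,m,\Omega,\#X,\nu,\Lambda,M$ and on $T$ or $\alpha$. The same holds for the threshold in the phrase "for large $L$".

Let $2\delta\le r\le1$. The *ring* of radius $r$ and its *middle part* are

$$
U=\Omega\cap\{r<|x|_X<8r\},\qquad A=\Omega\cap\{2r<|x|_X<4r\}.
$$

In this section we also allow $U=\Omega_2(\theta)$, in which case $r=2\delta$ and $A=\Omega(\theta)\cap\{|x|_X<8\delta\}$. A *weight* is a nonnegative Lipschitz function on $\mathbb R^d$ that vanishes wherever the inequalities for $|x|_X$ in the definition of $U$ fail. Let $V(U)$ consist of the functions in $V(\theta)$ that vanish outside $U$.

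A *local solution* on $U\times I$ is a function $u\in C(I;L^2(U))\cap L^2(I;H^1(U))$ such that $\chi u\in L^2(I;V(U))$ for every weight $\chi$, and such that the differential equation in (1) holds for test functions in $V(U)$. By (A2), for a ring this notion does not depend on $\theta$.

A local solution that belongs to $L^2(I;V(U))$ solves the *truncated problem* on $U$. By (A1), $\mathcal A_\theta(t)+C$ is Lipschitz and strongly monotone. Hence (1) and the truncated problems are uniquely solvable for initial values in $L^2$, with Lipschitz dependence on these values [23, Chap. III].

For $L\ge1$ we set

$$
h=r/L,\qquad s(x)=\big(\min\{|x|_X-r,\ 8r-|x|_X,\ r\}\big)_+,\qquad \psi=e^{-L}(e^{s/h}-1),\qquad \phi=\psi^2 .
$$

For $U=\Omega_2(\theta)$ the first entry of the minimum is omitted. Both $\psi$ and $\phi$ are weights with values in $[0,1]$, and

$$
|\nabla\psi|\le h^{-1},\qquad |\nabla\phi|\le2h^{-1}(\phi+e^{-L}\psi),\qquad \phi\ge\tfrac14\text{ on }A.\tag{4}
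$$

We equip $V(U)$ with the norm $\|\zeta\|_h^2=\|\zeta\|^2+h^2\|\nabla\zeta\|^2$ and denote the dual norm by $\|\cdot\|_{h,*}$. Let $\mathcal H=L^2(0,1;L^2(U))$ and

$$
\|\xi\|_{\mathcal W}^2=\int_0^1\|\xi(\sigma)\|_h^2+\|\xi'(\sigma)\|_{h,*}^2\,d\sigma .
$$

The weighted piece of a trajectory $u$ that ends at time $t$ is the element $\xi_t(u)\in\mathcal H$ given by

$$
\xi_t(u)(\sigma)=\phi\,u(t-h^2+h^2\sigma),\qquad0<\sigma<1 .
$$

**Lemma 1** *There are $C_1,C_2\ge1$, depending only on $\nu$ and $\Lambda$, with the following property. Let $w$ be the difference of two local solutions on $U\times I$, and let $\|w(t)\|_U\le B$ on $I$. Then $E(t)=\|\phi w(t)\|^2+B^2e^{-2L}$ satisfies*

$$
E'+\nu\|\phi\nabla w\|^2\le C_1h^{-2}E.\tag{5}
$$

*If $[t-h^2,t]\subset I$, then*

$$
\|\xi_t(w)\|_{\mathcal W}\le C_2\big(\|\phi w(t-h^2)\|+Be^{-L}\big),\tag{6}
$$

$$
\|\phi w(t)\|\le C_2\big(\|\xi_t(w)\|_{\mathcal H}+Be^{-L}\big).\tag{7}
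$$

*Proof* In this proof $C$ depends only on $\nu$ and $\Lambda$. Let $\bar a$ and $\bar b$ be the differences of the two fluxes and of the two reaction terms. By (A1),
$$|\bar a|+|\bar b|\le\Lambda(|w|+|\nabla w|),\qquad \bar a:\nabla w\ge\nu|\nabla w|^2-\Lambda|w||\nabla w|.$$
For a weight $\chi$ and $\zeta\in V(U)$ we have

$$
\langle(\chi w)',\zeta\rangle=-\int_U\bar a:\nabla(\chi\zeta)+\bar b\cdot\chi\zeta\,dx.\tag{8}
$$

Thus $(\chi w)'\in L^2(I;V(U)')$, and we may take $\zeta=\chi w$. Young's inequality gives

$$
\frac d{dt}\|\chi w\|^2+\nu\|\chi\nabla w\|^2\le C\big(\|\chi w\|^2+\|\,|\nabla\chi|\,w\|^2\big).\tag{9}
$$

With $\chi=\phi$, (4) and $h\le1$, this is (5).

Let $I'=[t-h^2,t]$. By (5), $E(t)\le e^{C_1}E(t')$ for all $t'\in I'$. Averaging over $t'$ gives (7).

From (5), and from (9) with $\chi=\psi$, we also obtain

$$
\sup_{I'}E+\int_{I'}\|\phi\nabla w\|^2\le CE(t-h^2),\qquad\int_{I'}\|\psi\nabla w\|^2\le CB^2 .\tag{10}
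$$

By (4) and (8),

$$
\|\phi w\|_h^2\le C\big(E+h^2\|\phi\nabla w\|^2\big),\qquad h^2\|(\phi w)'\|_{h,*}^2\le C\big(E+\|\phi\nabla w\|^2+e^{-2L}\|\psi\nabla w\|^2\big).
$$

A change of variables shows that $\|\xi_t(w)\|_{\mathcal W}^2=\int_{I'}h^{-2}\|\phi w\|_h^2+h^2\|(\phi w)'\|_{h,*}^2$. By (10) this is at most $CE(t-h^2)$, which proves (6). □

For the difference $w$ of two solutions on all of $\Omega(\theta)$, (9) holds with $\chi=1$. Therefore

$$
\|w(t)\|\le e^{\mu(t-t')}\|w(t')\|\qquad(t\ge t'),\tag{11}
$$

where $\mu=C$ if $T<\infty$. If $T=\infty$, then (11) holds with $\mu=-\alpha$ by (A4).

## 3 Model reduction on a single ring

Fix a ring $U$ of radius $r$ and a time $t\ge Lh^2/(16C_1)$. Let $\mathcal S(r,t)$ be the set of all local solutions $u$ on

$$
U\times\big[t-Lh^2/(16C_1),\ t\big]
$$

that satisfy $\|u\|_U\le M+1$ throughout this interval. No initial values are prescribed, and no values on the artificial boundary. The set is independent of $\theta$, and it contains the restriction of every $y_\theta$.

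**Lemma 2** *Let $L\ge16C_1$. There are $u_1,\dots,u_N\in\mathcal S(r,t)$, with $\log N\le CL^{d+1}$, such that every $u\in\mathcal S(r,t)$ satisfies $\|\xi_t(u)-\xi_t(u_i)\|_{\mathcal H}\le Ce^{-L}$ for some $i$.*

*Proof* Let $K=\lfloor L/(16C_1)\rfloor$ and $s_k=t-(K-k)h^2$ for $0\le k\le K$. Put

$$
B=2(M+1),\qquad\beta=Be^{-L},\qquad q=e^{-32C_1},\qquad\eta=q/(4C_2^2).
$$

Since $K\ge L/(32C_1)$, we have $q^K\le e^{-L}$. Define $\rho_0=B$ and $\rho_k=q(\rho_{k-1}+\beta)+C_2\beta$.

We construct successively finer partitions of $\mathcal S(r,t)$, such that $\|\phi(u-u')(s_k)\|\le\rho_k$ whenever $u,u'$ lie in the same class of the $k$th partition. For $k=0$ one class suffices.

Consider a class of partition $k-1$ and fix a member $u'$. By (6), every member $u$ satisfies

$$
\|\xi_{s_k}(u)-\xi_{s_k}(u')\|_{\mathcal W}\le C_2(\rho_{k-1}+\beta).
$$

We apply Lemma 6(ii) from the Appendix with the fixed number $\eta$. It splits the class into at most $\exp(CL^d)$ parts, on each of which the values of $\xi_{s_k}$ have $\mathcal H$-diameter at most

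$$
4\eta C_2(\rho_{k-1}+\beta)=q(\rho_{k-1}+\beta)/C_2 .
$$

This number is at most $\rho_k$. By (7), any two members of one part also satisfy the required bound at time $s_k$.

The last partition has at most $\exp(CKL^d)$ classes. On each of them the values of $\xi_t$ have diameter at most

$$
\rho_K\le q^KB+2(1+C_2)\beta\le Ce^{-L}.
$$

We choose one $u_i$ from each class. □

A local solution can therefore be described by $CL^{d+1}$ bits. The next lemma packs this information into $CL^d$ linear functionals. Let

$$
\gamma=\frac1{8(d+3)} .
$$

**Lemma 3** *For large $L$ there is an integer $n_0\le CL^d$, independent of $r$ and $t$, with the following property. There are a linear map $P:\mathcal H\to\mathbb R^{n_0}$ with $|P\xi|_\infty\le\|\xi\|_{\mathcal H}$, and a Lipschitz map $D:\mathbb R^{n_0}\to L^2(A)$ with $\|D(z)\|\le M+1$, such that for all $u\in\mathcal S(r,t)$ and all $z$*

$$
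|z-P\xi_t(u)|_\infty\le2e^{-L/3}\quad\Longrightarrow\quad\|D(z)-u(t)\|_A\le Ce^{-\gamma L}.\tag{12}
$$

*Proof* Let $u_i$ be as in Lemma 2 and write $\xi^i=\xi_t(u_i)$. Let $\Pi$ be the projection of Lemma 6(i) for $\eta=e^{-\gamma L}$. Its rank $R$ is at most $CL^de^{(d+2)\gamma L}$, and we may assume $R\ge1$.

*The encoder.* Choose random vectors $g_1,\dots,g_{n_0}$ in the range of $\Pi$ whose coordinates in an orthonormal basis are independent and uniform on $[-R^{-1/2},R^{-1/2}]$. Then $\|g_l\|_{\mathcal H}\le1$. Put $(P\xi)_l=(g_l,\xi)_{\mathcal H}$.

If $\|\Pi\xi\|_{\mathcal H}\ge\eta$, some coordinate of $\Pi\xi$ has modulus at least $\eta R^{-1/2}$. Conditioning on the other coordinates of $g_l$, we find for large $L$

$$
\mathbb P\big(|(g_l,\xi)_{\mathcal H}|\le e^{-L/4}\big)\le R\eta^{-1}e^{-L/4}\le CL^de^{-L/8}\le e^{-L/16}.
$$

Since $\log N\le CL^{d+1}$, we can choose $n_0\le CL^d$ so that $N^2e^{-n_0L/16}<1$. By independence and a union bound, there is a $P$ for which the points $z^i=P\xi^i$ satisfy

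$$
|z^i-z^{i'}|_\infty\le e^{-L/4}\quad\Longrightarrow\quad\|\Pi(\xi^i-\xi^{i'})\|_{\mathcal H}<\eta .
$$

By (6), $\|\xi^i-\xi^{i'}\|_{\mathcal W}\le C$. Hence Lemma 6(i) gives

$$
|z^i-z^{i'}|_\infty\le e^{-L/4}\quad\Longrightarrow\quad\|\xi^i-\xi^{i'}\|_{\mathcal H}\le Ce^{-\gamma L}.\tag{13}
$$

*The decoder.* We use a weighted mean of the snapshots,

$$
D(z)=\frac{\sum_i\kappa_i(z)\,u_i(t)|_A}{\sum_i\kappa_i(z)},\qquad\kappa_i(z)=\exp\big(-e^{2L/3}|z-z^i|_2^2\big).
$$

It is bounded by $M+1$. After the common factor $\exp(-e^{2L/3}|z|_2^2)$ is cancelled, the exponents are affine in $z$, so $D$ is Lipschitz.

Let $u$ and $z$ satisfy the hypothesis of (12), and choose $i$ for $u$ by Lemma 2. For large $L$ we have $|z-z^i|_\infty\le3e^{-L/3}$, and so $\kappa_i(z)\ge e^{-9n_0}$.

If $|z^{i'}-z^i|_\infty>e^{-L/4}$, then $|z-z^{i'}|_\infty\ge\frac12e^{-L/4}$, and so $\kappa_{i'}(z)\le\exp(-\frac14e^{L/6})$. For large $L$ the total normalized weight of these indices is at most

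$$
N\exp\big(9n_0-\tfrac14e^{L/6}\big)\le e^{-L}.
$$

For every other $i'$, (13) gives $\|\xi^{i'}-\xi_t(u)\|_{\mathcal H}\le Ce^{-\gamma L}$. Then (7) and (4) give $\|u_{i'}(t)-u(t)\|_A\le Ce^{-\gamma L}$. This proves (12). □

## 4 The optimization problem

### 4.1 Domain decomposition

Let $r_j=2^{j+1}\delta$ and $h_j=r_j/L$. Let $U_j$ be the ring of radius $r_j$ and $A_j$ its middle part. Let $p$ be the first index with $4r_p\ge1$, so that $2\le p\le\log_2(1/\delta)$. Put

$$
A_{-1}=\Omega(\theta)\cap\{|x|_X<4\delta\}.
$$

The sets $A_{-1},A_0,\dots,A_p$ partition $\Omega(\theta)$, and $A_{p+1}$ is empty. Moreover

$$
\Sigma=A_0\cup A_1,\qquad\Omega_2(\theta)=A_{-1}\cup A_0\cup A_1,\qquad U_j=A_{j-1}\cup A_j\cup A_{j+1}\quad(j\ge1).
$$

We define time steps by

$$
\tau_{j+1}=Lh_j^2/C_1\quad(j\ge0),\qquad\tau=\tau_0=\tau_1=\frac{4\delta^2}{C_1L}.\tag{14}
$$

Thus $\tau_{j+1}=4\tau_j$ for $j\ge1$, and $\tau_{p+1}\le1$. For $L\ge4C_1$ we have $h_j^2\le\tau_j$.

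Ring $j$ is *active* at time $t$ if $t$ is a positive multiple of $\tau_j$. In that case $\xi_{j,t}$, $P_{j,t}$ and $D_{j,t}$ denote the maps of Sects. 2 and 3 for the radius $r_j$ and the time $t$. Times beyond $T$ are disregarded throughout.

### 4.2 Reduction of the fixed subdomain

We define a function $v_0$ on $\Omega_2(\theta)$ and functions $v_j$ on $U_j$, $1\le j\le p$. All of them are right continuous in time.

1. At time zero each $v_j$ equals $y_{0,\theta}$. On each interval $[t_k,t_{k+1})$ it solves the truncated problem on its domain.
2. The approximate state is $\widehat y=v_0$ on $A_{-1}\cup A_0$, and $\widehat y=v_j$ on $A_j$ for $j\ge1$.
3. At $t=t_k$, $k\ge1$, each active ring $j$ issues the *code*
$$z_{j,t}=P_{j,t}\,\xi_{j,t}(\widehat y)\in\mathbb R^{n_0}.\tag{15}$$
Every $v_i$ whose domain contains $A_j$ is then overwritten on $A_j$ by $D_{j,t}(z_{j,t})$. Where it is not overwritten, $v_i(t)=v_i(t^-)$.

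The code (15) involves only times before $t$, so these rules are explicit. Let $Z_k$ collect the 16 most recent codes of each ring up to and including time $t_k$, padded with zeros. Its length is

$$
n=16(p+1)n_0\le C\log(1/\delta)\,L^d.\tag{16}
$$

**Lemma 4** *For large $L$, the quantities $v=v_0$, $Z_k$ and $\widehat y$ satisfy a system of the form (2), with maps that do not depend on $\theta$.*

*Proof* Rule 1 gives (2a). Rings 0 and 1 are active at every $t_k$ with $k\ge1$, which gives (2c).

Let $j\ge1$, and let $\bar t$ be the largest multiple of $\tau_{j+1}$ with $\bar t\le t_k$. If $\bar t=0$, then $v_j(\bar t)=y_0$. Otherwise $v_j$ is overwritten on all of $U_j$ at time $\bar t$. Hence $v_j$ on $[\bar t,t_{k+1})$ is determined by the codes that rings $j-1,j,j+1$ issue during $[\bar t,t_k]$. Since $\tau_{j+1}\le16\tau_{j-1}$, all these codes are stored in $Z_k$. The dependence on them is Lipschitz, and it does not involve $\theta$. This gives (2d).

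Suppose that ring $i$ is active at $t_{k+1}$. Its code is a bounded linear function of the $v_j$ with $|j-i|\le1$, restricted to the times $[t_{k+1}-h_i^2,t_{k+1})$.

If $j\ge1$, then $\tau_{j+1}$ is a multiple of $\tau_i$. Therefore $\bar t\le t_{k+1}-\tau_i\le t_{k+1}-h_i^2$, and the contribution of $v_j$ is a Lipschitz function of $Z_k$.

The function $v_0$ contributes only if $i\le1$, and only through its values on $\{2\delta<|x|_X<8\delta\}$. In this case $h_i^2\le\tau$, so only times in $(t_k,t_{k+1})$ occur.

The remaining entries of $Z_{k+1}$ are copied from $Z_k$. This gives (2b). □

### 4.3 Error analysis

In the analysis we allow each code (15) to be perturbed by at most $e^{-L/3}$ in the maximum norm when it is issued.

We compare $\widehat y$ with an auxiliary state $\widetilde y$. It starts from $y_{0,\theta}$ and solves the full equation on $\Omega(\theta)$ on each interval $[t_k,t_{k+1})$. At $t_k$ it is overwritten by $D_{j,t_k}(z_{j,t_k})$ on each active $A_j$, and by $v_0(t_k)$ on $A_{-1}$. Consequently, for $0\le j\le p$,

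$$
\widetilde y=v_j\text{ on the domain of }v_j\text{ at every multiple of }\tau_{j+1}.\tag{17}
$$

Gradients of $\widehat y$ are taken separately on $A_{-1}\cup A_0,A_1,\dots,A_p$.

**Lemma 5** *Let $L$ be large and $k\ge1$. Suppose that $\|\widetilde y(t)\|\le M+1$ for all $t<t_k$. Then*

$$
\sup_{t<t_k}\|(\widehat y-\widetilde y)(t)\|^2+\max_{i<k}\int_{t_i}^{t_{i+1}}\|\nabla(\widehat y-\widetilde y)\|^2\,dt\le Cp\,e^{-L},\tag{18}
$$

$$
\|\widetilde y(t_k)-\widetilde y(t_k^-)\|\le Cp\,e^{-\gamma L}.\tag{19}
$$

*Proof* Fix $0\le j\le p$ and a multiple $\bar t<t_k$ of $\tau_{j+1}$. Let $I=[\bar t,\bar t+\tau_{j+1})\cap[0,t_k)$.

We first bound $v_j$ on $I$. By (17), $\|v_j(\bar t)\|\le M+1$. There are at most 15 later times in $I$ at which $v_j$ is overwritten, and each increases $\|v_j\|^2$ by at most $3(M+1)^2$. Between these times, testing with $v_j$ gives

$$
\frac d{dt}\|v_j\|^2\le C\big(\|v_j\|^2+\|a_\theta(\cdot,t,0,0)\|^2+\|b_\theta(\cdot,t,0,0)\|^2\big).
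$$

Since $|I|\le1$, (A3) implies $\|v_j\|\le C$ on $I$.

We can therefore apply Lemma 1 to $w=v_j-\widetilde y$ on the domain of $v_j$, with $B=C$, on each time step in $I$. At an overwriting time, $w$ is set to zero on part of this domain and is unchanged elsewhere, so $E$ does not increase. By (17), $E(\bar t)=B^2e^{-2L}$. By (14), $C_1h_j^{-2}|I|\le L$. Integrating (5) with the factor $\exp(-C_1h_j^{-2}(t-\bar t))$ yields

$$
\|\phi w(t)\|^2+\nu\int_{\bar t}^t\|\phi\nabla w\|^2\le e^LE(\bar t)=B^2e^{-L}\qquad(t\in I).\tag{20}
$$

We have $\phi\ge\frac14$ on the set where $\widehat y$ is defined by $v_j$. Summation over $j$ gives (18).

Now let ring $j$ be active at $t=t_k$. The function $\widetilde y$ is not overwritten anywhere in $U_j$ during $(t-\tau_{j+1}/16,t)$. For $j\ge2$ this holds because $\tau_{j+1}/16=\tau_{j-1}$, and for $j\le1$ because $\tau_{j+1}/16<\tau$. Hence the restriction of $\widetilde y$ to $U_j$, with its left limit as final value, belongs to $\mathcal S(r_j,t)$. This is so regardless of the errors made at earlier times.

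On $U_j$ the function $\widehat y$ is composed of at most three of the $v_i$. By (20), for large $L$,

$$
|z_{j,t}-P_{j,t}\,\xi_{j,t}(\widetilde y)|_\infty\le Ce^{-L/2}+e^{-L/3}\le2e^{-L/3}.
$$

By (12), the jump of $\widetilde y$ on $A_j$ is at most $Ce^{-\gamma L}$. By (20), the jump on $A_{-1}$ is at most $Ce^{-L/2}$. There is no jump on the inactive rings. This proves (19). □

We measure errors in the norm

$$
\|u\|_{\mathcal Y}=\sup_t\|u(t)\|+\sup_{|I|\le1}\Big(\int_I\|\nabla u\|^2\,dt\Big)^{1/2},
$$

with the gradient taken piecewise as above.

**Theorem 1** *Let (A1)–(A4) hold. For every $\varepsilon\in(0,1]$ there is a reduced model (2) with*

$$
n\le C\log\frac1\delta\Big(\log\frac1{\delta\varepsilon}\Big)^d,\qquad\frac1\tau\le\frac C{\delta^2}\log\frac1{\delta\varepsilon},
$$

*such that*

$$
\sup_{\theta\in\Theta}\|y_\theta-\widehat y_\theta\|_{\mathcal Y}\le\varepsilon .
$$

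*The estimate remains true if the entries of $Z_k$ are stored with $C\log(1/(\delta\varepsilon))$ binary digits.*

*Proof* Let $\Delta_k$ be the left side of (19). By (11),

$$
\|\widetilde y(t)-y_\theta(t)\|\le\sum_{0<t_k\le t}e^{\mu(t-t_k)}\Delta_k\le\frac C\tau\max_{0<t_k\le t}\Delta_k .\tag{21}
$$

For $T=\infty$ the last step sums a geometric series. Let $\varepsilon_L=Cp\,\tau^{-1}e^{-\gamma L}$ be the bound obtained by inserting (19) into (21). Suppose that $L$ is large and that $\varepsilon_L\le1$.

On $[0,t_1)$ we have $\widetilde y=y_\theta$. Assume that $\|\widetilde y-y_\theta\|\le\varepsilon_L$ on $[0,t_k)$. Then $\|\widetilde y\|\le M+1$ there, so Lemma 5 bounds $\Delta_1,\dots,\Delta_k$. By (21) the assumed estimate extends to $[0,t_{k+1})$. By induction it holds for all times, and so does (18).

By (9) with $\chi=1$, the integral of $\|\nabla(\widetilde y-y_\theta)\|^2$ over one time step is at most $C\varepsilon_L^2$. An interval of length one meets at most $2+1/\tau$ steps. Together with (18) and $p\le1/\delta$, this gives

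$$
\|y_\theta-\widehat y_\theta\|_{\mathcal Y}\le C\tau^{-1/2}\varepsilon_L\le CL^{3/2}\delta^{-4}e^{-\gamma L}.
$$

Choose $L=C_3\log(1/(\delta\varepsilon))$ with a sufficiently large constant $C_3$. Then $L$ exceeds all thresholds used above, $\varepsilon_L\le1$, and the last bound is at most $\varepsilon$. The bounds on $n$ and $\tau$ follow from (16) and (14).

Finally, the codes are bounded by $\sup_t\|\widehat y(t)\|\le M+1$, and perturbations of size $e^{-L/3}$ were allowed. Hence $CL$ binary digits suffice. □

For fixed $\delta$, Theorem 1 provides models of order at most $n$ with error $O(\exp(-cn^{1/d}))$, where $c>0$ depends on $\delta$.

We now turn to the objective functions

$$
J(\theta)=\mathcal J(y_\theta,\theta),\qquad\widehat J(\theta)=\mathcal J(\widehat y_\theta,\theta).
$$

We assume that $J$ is bounded below and that, for some $K_J>0$ and all $\theta$,

$$
|\mathcal J(u,\theta)-\mathcal J(y_\theta,\theta)|\le K_J\|u-y_\theta\|_{\mathcal Y}\qquad\text{whenever }\|u-y_\theta\|_{\mathcal Y}\le1 .\tag{22}
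$$

For $T<\infty$ this includes distributed and terminal $L^2$ tracking terms anywhere in the domain, plus any cost that depends on $\theta$ alone.

**Corollary 1** *Let (A1)–(A4) and (22) hold, and take the model of Theorem 1. If $\widehat J(\widehat\theta_*)\le\inf_\Theta\widehat J+K_J\varepsilon$, then*

$$
J(\widehat\theta_*)\le\inf_\Theta J+3K_J\varepsilon .
$$

*If in addition $\Theta$ lies in a normed space and $J(\theta)\ge J(\theta_*)+\kappa\|\theta-\theta_*\|^2$ on $\Theta$ for some $\theta_*\in\Theta$ and $\kappa>0$, then*

$$
\|\widehat\theta_*-\theta_*\|\le(3K_J\varepsilon/\kappa)^{1/2}.
$$

*For fixed $\delta$, both errors are $O(\exp(-cn^{1/d}))$ with some $c>0$.*

*Proof* Theorem 1 and (22) give $|J-\widehat J|\le K_J\varepsilon$ on $\Theta$. Hence $J(\widehat\theta_*)\le\inf\widehat J+2K_J\varepsilon\le\inf J+3K_J\varepsilon$. The growth condition gives the second estimate. □

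*Remark 1* (i) The reduced model does not depend on the objective function. We do not estimate derivatives of $\widehat J$, which need not exist under (A1).

(ii) Theorem 1 bounds the number of states. It does not say that $F_k$ is cheap to construct. The decoders use up to $\exp(CL^{d+1})$ snapshots, and $F_k$ is defined through local PDE solves. With rounded codes, the part of $F_k$ that belongs to one ring depends on $CL^{d+1}$ bits. It can therefore be tabulated before the optimization, but the table has quasi-polynomial size in $1/(\delta\varepsilon)$.

(iii) The constants are not uniform as $\nu\to0$.

## 5 Examples and lower bounds

In this section $\delta$ is fixed, and constants may depend on it.

### 5.1 Optimal control of semilinear heat equations

Let $\Omega$ be connected and of class $C^2$, and let $T<\infty$. Consider

$$
\partial_ty-\Delta y+g(x,t,y)=f\,1_\omega\ \text{ in }\Omega\times(0,T),\qquad y=0\text{ on }\partial\Omega,\qquad y(0)=y_0\in L^2(\Omega).\tag{23}
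$$

Here $g$ is measurable in $(x,t)$ and $C^1$ in $y$, with $|\partial_yg|\le\Lambda$ and $g(\cdot,\cdot,0)\in L^2$. The set $\Theta$ is the closed unit ball of $\mathcal U=L^2((\omega\cap\Omega)\times(0,T))$.

Theorem 1 applies. In its model, without rounding, $\widehat y_f(T)|_{\Omega_1}$ is a function of a vector in $\mathbb R^n$ that depends continuously on $f$. The next theorem shows that no method with this property has a better exponent. The antipodal argument goes back to [10]. Since (23) is nonlinear, we combine it with a fixed point equation for the control.

**Theorem 2** *For each equation (23) there is $C$ such that, for all $n\ge1$, all continuous maps $Z:\Theta\to\mathbb R^n$ and all maps $H:\mathbb R^n\to L^2(\Omega_1)$,*

$$
\sup_{f\in\Theta}\|y_f(T)-H(Z(f))\|_{\Omega_1}\ge\exp(-Cn^{1/d}).
$$

*Proof* Place $n+1$ disjointly supported rescaled copies of a smooth bump function in a fixed cube in $\Omega_1$, and let $W$ be their span. This can be done so that $\|\nabla\zeta\|^2\le\lambda\|\zeta\|^2$ on $W$, with $\lambda=Cn^{2/d}$. Enlarging $C$, we may assume that $s=\lambda^{-1/2}\le\min\{1,T\}$.

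For a potential $q$ with $|q|\le\Lambda$ and for $\zeta\in W$, let $\varphi$ solve the adjoint equation

$$
-\partial_t\varphi-\Delta\varphi+q\varphi=0,\qquad\varphi|_{\partial\Omega}=0,\qquad\varphi(T)=\zeta .
$$

Let $S_q\zeta\in\mathcal U$ be the restriction of $\varphi$ to the control region. We claim that, uniformly in $q$,

$$
e^{-C\sqrt\lambda}\|\zeta\|\le\|S_q\zeta\|_{\mathcal U}\le C_4\|\zeta\|,\tag{24}
$$

where $C_4$ does not depend on $n$. The upper bound is the energy estimate.

For the lower bound let $\zeta\ne0$. We use the Dirichlet quotient, as in [4]. Put $u(\sigma)=\varphi(T-\sigma)$, which belongs to $H^1(0,T;L^2)\cap L^2(0,T;H^2)$. As long as $u\neq0$, let $\mathcal N=\|\nabla u\|^2/\|u\|^2$ and $\omega_u=-\Delta u-\mathcal Nu$. Since $(u,\omega_u)=0$,

$$
\tfrac12\|u\|^2\mathcal N'=(u',\omega_u)=-\|\omega_u\|^2-(qu,\omega_u)\le\tfrac14\Lambda^2\|u\|^2 .
$$

Thus $\mathcal N\le\lambda+\Lambda^2/2$ for $\sigma\le s$. Also $(\log\|u\|)'\ge-\mathcal N-\Lambda$. Hence $u$ does not vanish on $[0,s]$, and $\|\varphi(T-s)\|\ge e^{-C\sqrt\lambda}\|\zeta\|$.

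The observability inequality of [12] states that, for a bounded connected $C^2$ domain, a nonempty open observation set and $|q|\le\Lambda$,

$$
\|\varphi(T-s)\|^2\le e^{C/s}\int_{T-s}^T\int_{\omega\cap\Omega}\varphi^2\,dx\,dt\qquad(0<s\le\min\{1,T\}),
$$

where $C$ depends only on $\Omega$, $\omega$ and $\Lambda$. This proves (24).

For $f\in\Theta$ define

$$
q(f)=\int_0^1\partial_yg\big(\cdot,\cdot,\sigma y_f+(1-\sigma)y_{-f}\big)\,d\sigma .
$$

Then $q(-f)=q(f)$. The difference $w=y_f-y_{-f}$ solves $\partial_tw-\Delta w+q(f)w=2f1_\omega$ with $w(0)=0$. By duality,

$$
(w(T),\zeta)=2(f,S_{q(f)}\zeta)_{\mathcal U}.\tag{25}
$$

The map $(f,\zeta)\mapsto S_{q(f)}\zeta$ is continuous. Indeed, if $f_i\to f$, then $y_{\pm f_i}\to y_{\pm f}$ in $L^2$, so $q(f_i)\to q(f)$ boundedly and in measure. Hence $(q(f_i)-q(f))\varphi\to0$ in $L^2$, and the energy estimate applies. By the Aubin–Lions lemma, the map takes bounded sets to relatively compact sets.

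After composing $Z$ with a homeomorphism of $\mathbb R^n$ onto an open cube, we may assume that $Z$ is bounded. Let $\iota:\mathbb R^n\to W$ be linear and injective. Put $\beta=1/(2C_4)$ and

$$
\mathcal O=\{(f,\zeta)\in\mathcal U\times W:\ \|f\|<1,\ \|\zeta\|<\beta\},\qquad\Psi(f,\zeta)=\big(f-S_{q(f)}\zeta,\ \iota(Z(f)-Z(-f))\big).
$$

On $\overline{\mathcal O}$, the map $\Psi$ is an odd compact perturbation of the identity. By Borsuk's theorem for the Leray–Schauder degree [9, Sect. 8], such a map either has a zero on $\partial\mathcal O$, or has odd degree, in which case its image contains a neighborhood of zero. The second case is impossible because $\iota$ is not onto.

At a zero $(f,\zeta)\in\partial\mathcal O$ we have $f=S_{q(f)}\zeta$. Thus $\|f\|\le\frac12$, and so $\|\zeta\|=\beta$. Since $\zeta$ is supported in $\Omega_1$, (24) and (25) give

$$
\|y_f(T)-y_{-f}(T)\|_{\Omega_1}\ge2\beta^{-1}\|S_{q(f)}\zeta\|_{\mathcal U}^2\ge2\beta e^{-2C\sqrt\lambda}.
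$$

But $Z(f)=Z(-f)$. For one of the two controls the error is therefore at least $\beta e^{-2C\sqrt\lambda}$. □

### 5.2 A problem for which linear subspaces converge slowly

POD and the balancing method of [18] approximate the state in a linear or affine subspace. The following example shows that no such method can satisfy Theorem 1.

**Theorem 3** *In every dimension $d$ there are a scalar semilinear problem satisfying (A1)–(A4) with $T=\infty$, and a constant $c>0$, with the following property. For every $n\ge1$, all sufficiently large $t$ (depending on $n$), and every subspace $W\subset L^2(\Omega_1)$ of dimension at most $n$,*

$$
\sup_{\theta\in\Theta}\ \inf_{w\in W}\|y_\theta(t)-w\|_{\Omega_1}\ge c\,n^{-7/2}.
$$

*Proof* Let $\Omega$ be the unit ball, $X=\{0\}$, $\delta=1/32$, $V=H^1(\Omega)$ and $\Theta=[\frac12,\frac34]$. Then $\Omega_1=\{\frac12<|x|<1\}$. Put

$$
k(x)=\max\{|x|,\delta/2\}^{1-d},\qquad g(y)=y+(y-1)_+ .
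$$

Let $Y_\theta$ solve $Y''=g(Y)$ on $[0,1]$ with $Y(1)=1/\cosh(1-\theta)$ and $Y'(1)=0$. For $\rho\ge\theta$ we have $Y_\theta(\rho)=\cosh(1-\rho)/\cosh(1-\theta)$. For $\rho<\theta$ we have $Y_\theta>1$ and $Y_\theta''=2Y_\theta-1$.

Let $\chi$ be smooth, equal to zero on $[0,\delta/2]$ and equal to one on $[3\delta/4,1]$. Define

$$
\bar y_\theta(x)=\chi(|x|)Y_\theta(|x|),\qquad f_\theta=-\nabla\cdot(k\nabla\bar y_\theta)+kg(\bar y_\theta).
$$

For radial functions $u$ we have $\nabla\cdot(k\nabla u)=ku''$ on $\{|x|>\delta/2\}$. Hence the $f_\theta$ are uniformly bounded and supported in $\omega$. We consider

$$
\partial_ty-\nabla\cdot(k\nabla y)+kg(y)=f_\theta,\qquad y(0)=0 .
$$

Since $k\ge1$, (A4) holds with $\alpha=1$. The function $\bar y_\theta$ is a stationary solution, so $\|y_\theta(t)-\bar y_\theta\|\le Ce^{-t}$. Thus (A1)–(A3) hold as well, and it suffices to prove the lower bound for the $\bar y_\theta$.

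Averaging over spheres is a bounded linear map from $L^2(\Omega_1)$ to $L^2(\frac12,1)$ that takes $\bar y_\theta$ to $Y_\theta$. We may therefore work with the $Y_\theta$ and with $W\subset L^2(\frac12,1)$. By decreasing $c$, we may also assume that $n$ is large.

Divide $(\frac12,\frac34)$ into $2n$ intervals $I_i$ with midpoints $\theta_i$ and half-length $\ell=1/(16n)$. Let

$$
\mathcal Z=\operatorname{span}\{1,e^{\pm\rho},e^{\pm\sqrt2\rho}\},
$$

and let $\mathcal Q$ be the orthogonal projection onto $\bigoplus_i\big(L^2(I_i)\ominus\mathcal Z|_{I_i}\big)$. On every interval other than $I_i$, the function $Y_{\theta_i}$ agrees with an element of $\mathcal Z$. Hence $\mathcal QY_{\theta_i}$ is supported in $I_i$, and these $2n$ functions are orthogonal.

The third derivative of $Y_{\theta_i}$ jumps at $\theta_i$. Taylor expansion on $I_i$ gives

$$
Y_{\theta_i}(\rho)-\frac{\cosh(1-\rho)}{\cosh(1-\theta_i)}=\frac{\tanh(1-\theta_i)}6\,(\theta_i-\rho)_+^3+O(\ell^4).
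$$

The space $\mathcal Z$ is the kernel of a fifth order operator with constant coefficients. In the variable $\sigma=(\rho-\theta_i)/\ell$ it therefore has a basis, independent of $i$, that tends to $1,\sigma,\dots,\sigma^4$ uniformly on $[-1,1]$ as $\ell\to0$. Since $(-\sigma)_+^3$ is not a polynomial, it follows that $\|\mathcal QY_{\theta_i}\|\ge c\ell^{7/2}$ for large $n$.

The squared distances of $2n$ orthonormal vectors from a space of dimension at most $n$ sum to at least $n$. Consequently, for some $i$,

$$
\operatorname{dist}(Y_{\theta_i},W)\ge\operatorname{dist}(\mathcal QY_{\theta_i},\mathcal QW)\ge c\ell^{7/2}/\sqrt2 .\qquad\square
$$

For this problem a subspace method needs at least $c\,\varepsilon^{-2/7}$ basis functions on $\Omega_1$, while the model (2) needs $O(\log^d(1/\varepsilon))$ states.

## 6 Conclusions

For parabolic systems that satisfy (A1)–(A4), the subdomain away from the optimization variables can be replaced by a system of polylogarithmic order, with an a priori bound that is uniform over all designs. This gives an error estimate for the optimization problem in the nonlinear case left open in [2]. The exponent in the rate $\exp(-cn^{1/d})$ is optimal for each of the semilinear problems (23), among methods that recover the state on $\Omega_1$ from continuously varying coordinates. Linear subspaces cannot attain this rate in general.

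The main remaining question is computational: for which nonlinearities can the maps in (2) be represented and learned at a cost well below that of tabulation? Incompressible flow is also not covered, because the pressure acts nonlocally and Lemma 1 does not apply.

## Appendix

**Lemma 6** *Let $U$ be a ring of radius $r\in[2\delta,1]$, let $L\ge1$, $h=r/L$ and $\eta\in(0,1]$.*

*(i) There is an orthogonal projection $\Pi$ on $\mathcal H$, of rank $R\le CL^d\eta^{-d-2}$, such that $\|\xi-\Pi\xi\|_{\mathcal H}\le\eta\|\xi\|_{\mathcal W}$.*

*(ii) For every $\beta>0$, the set $\{\|\xi\|_{\mathcal W}\le\beta\}$ can be partitioned into at most $(3/\eta)^R$ sets of $\mathcal H$-diameter at most $4\eta\beta$.*

*Proof* The space $V(U)$ is closed in $H^1(\Omega)$, and it is dense and compactly embedded in $L^2(U)$. Let $(e_i)$ be an orthonormal basis of $L^2(U)$ consisting of eigenfunctions of the form $\|\cdot\|_h^2$, with eigenvalues $\lambda_i\ge1$. We first show that

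$$
\#\{i:\lambda_i\le\lambda\}\le CL^d\lambda^{d/2}\qquad(\lambda\ge1).\tag{26}
$$

Let $\mathcal E:H^1(\Omega)\to H^1(\mathbb R^d)$ be a linear extension operator, with norm $C_{\mathcal E}\ge1$. Take a grid of cubes of side $\ell=h/(2C_{\mathcal E}\sqrt\lambda)$. At most $C(r/\ell)^d\le CL^d\lambda^{d/2}$ of them meet $\{|x|_X<8r\}$. If $\zeta\in V(U)$ and $\mathcal E\zeta$ has mean zero on each of these cubes, the Poincaré inequality gives

$$
\|\zeta\|\le\ell\|\nabla\mathcal E\zeta\|\le\ell C_{\mathcal E}h^{-1}\|\zeta\|_h=\frac{\|\zeta\|_h}{2\sqrt\lambda}.
$$

No nonzero element of $\operatorname{span}\{e_i:\lambda_i\le\lambda\}$ satisfies this inequality. The dimension of this span is therefore at most $m$ times the number of cubes, which proves (26).

Expand $\xi$ in the products of the $e_i$ with the normalized functions $\cos(\pi k\sigma)$, $k\ge0$. With coefficients $\xi_{ik}$,

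$$
\|\xi\|_{\mathcal H}^2=\sum_{i,k}\xi_{ik}^2,\qquad\|\xi\|_{\mathcal W}^2=\sum_{i,k}\Big(\lambda_i+\frac{\pi^2k^2}{\lambda_i}\Big)\xi_{ik}^2 .
$$

Let $\Pi$ retain the pairs $(i,k)$ with $\lambda_i+\pi^2k^2/\lambda_i\le\eta^{-2}$. These satisfy $\lambda_i\le\eta^{-2}$ and $2\pi k\le\eta^{-2}$, so (i) follows from (26).

For (ii), cover the ball of radius $\beta$ in the range of $\Pi$ by at most $(3/\eta)^R$ balls of radius $\eta\beta$. By (i), every $\xi$ with $\|\xi\|_{\mathcal W}\le\beta$ lies within distance $2\eta\beta$ of one of the centers. □

## References

1. Antil, H., Heinkenschloss, M., Hoppe, R.H.W.: Domain decomposition and balanced truncation model reduction for shape optimization of the Stokes system. Optim. Methods Softw. **26**, 643–669 (2011)
2. Antil, H., Heinkenschloss, M., Hoppe, R.H.W., Sorensen, D.C.: Domain decomposition and model reduction for the numerical solution of PDE constrained optimization problems with localized optimization variables. Comput. Vis. Sci. **13**, 249–264 (2010)
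3. Babuška, I., Lipton, R.: Optimal local approximation spaces for generalized finite element methods with application to multiscale problems. Multiscale Model. Simul. **9**, 373–406 (2011)
4. Bardos, C., Tartar, L.: Sur l'unicité rétrograde des équations paraboliques et quelques questions voisines. Arch. Ration. Mech. Anal. **50**, 10–25 (1973)
5. Besselink, B., van de Wouw, N., Scherpen, J.M.A., Nijmeijer, H.: Model reduction for nonlinear systems by incremental balanced truncation. IEEE Trans. Automat. Control **59**, 2739–2753 (2014)
6. Blum, H., Lisky, S., Rannacher, R.: A domain splitting algorithm for parabolic problems. Computing **49**, 11–23 (1992)
7. Cohen, A., DeVore, R., Petrova, G., Wojtaszczyk, P.: Optimal stable nonlinear approximation. Found. Comput. Math. **22**, 607–648 (2022)
8. Debussche, A., Temam, R.: Convergent families of approximate inertial manifolds. J. Math. Pures Appl. **73**, 489–522 (1994)
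9. Deimling, K.: Nonlinear Functional Analysis. Springer, Berlin (1985)
10. DeVore, R., Howard, R., Micchelli, C.: Optimal nonlinear approximation. Manuscripta Math. **63**, 469–478 (1989)
11. Diaz, A.N., Choi, Y., Heinkenschloss, M.: A fast and accurate domain decomposition nonlinear manifold reduced order model. Comput. Methods Appl. Mech. Eng. **425**, 116943 (2024)
12. Fernández-Cara, E., Zuazua, E.: The cost of approximate controllability for heat equations: the linear case. Adv. Differential Equations **5**, 465–514 (2000)
13. Grasselli, M., Pražák, D., Schimperna, G.: Attractors for nonlinear reaction-diffusion systems in unbounded domains via the method of short trajectories. J. Differential Equations **249**, 2287–2315 (2010)
14. Hauck, M., Ma, C., Peterseim, D.: Local approximation of A-harmonic functions and the super-localization conjecture. arXiv:2610.25230 (2026)
15. Hunt, B.R., Kaloshin, V.Y.: Regularity of embeddings of infinite-dimensional fractal sets into finite-dimensional spaces. Nonlinearity **12**, 1263–1275 (1999)
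16. Kunisch, K., Volkwein, S.: Galerkin proper orthogonal decomposition methods for parabolic problems. Numer. Math. **90**, 117–148 (2001)
17. Kuznetsov, Y.A.: New algorithms for approximate realization of implicit difference schemes. Sov. J. Numer. Anal. Math. Modelling **3**, 99–114 (1988)
18. Lall, S., Marsden, J.E., Glavaški, S.: A subspace approach to balanced truncation for model reduction of nonlinear control systems. Int. J. Robust Nonlinear Control **12**, 519–535 (2002)
19. Larson, M.G., Persson, A.: Tangent-space multiscale manifold methods for nonlinear elliptic problems. arXiv:2607.12082 (2026)
20. Li, Y., Zhang, G.: Nearly optimal Kolmogorov widths under holomorphic mappings. arXiv:2608.05581 (2026)
21. Málek, J., Pražák, D.: Large time behavior via the method of ℓ-trajectories. J. Differential Equations **181**, 243–279 (2002)
22. Schleuß, J., Smetana, K.: Optimal local approximation spaces for parabolic problems. Multiscale Model. Simul. **20**, 551–582 (2022)
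23. Showalter, R.E.: Monotone Operators in Banach Space and Nonlinear Partial Differential Equations. American Mathematical Society, Providence (1997)
24. Smetana, K., Taddei, T.: Localized model reduction for nonlinear elliptic partial differential equations: localized training, partition of unity, and adaptive enrichment. SIAM J. Sci. Comput. **45**, A1300–A1331 (2023)
25. Sun, K., Glowinski, R., Heinkenschloss, M., Sorensen, D.C.: Domain decomposition and model reduction of systems with local nonlinearities. In: Numerical Mathematics and Advanced Applications, ENUMATH 2007, pp. 389–396. Springer, Heidelberg (2008)
26. Zelik, S.V.: Attractors of reaction-diffusion systems in unbounded domains and their spatial complexity. Comm. Pure Appl. Math. **56**, 584–637 (2003)
27. Zuyev, A., Feng, L., Benner, P.: Estimates of the Kolmogorov n-width for nonlinear transformations with application to distributed-parameter control systems. arXiv:2403.06029 (2024)
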